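# Stationary Equilibria in Nonzero-Sum Neuro-Symbolic Concurrent Stochastic Games: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-symbolic concurrent stochastic games (NS-CSGs) model finite-state agents that perceive a shared continuous environment through classifiers. For zero-sum discounted objectives, stationary strategies are known to suffice. We determine exactly when this remains true for agents with distinct objectives. Over an environment given by finitely many Borel maps, all discounted games have stationary Nash equilibria if and only if every memoryless controller yields a *smooth* closed loop, that is, one whose orbits have a complete Borel invariant. When the condition fails, a fixed pair of turn-based agents, with only their perception adapted to the environment, has no stationary $\varepsilon$-equilibrium. If the environment is a single injective map, a three-class linear classifier suffices as the perception. In particular, invertible linear dynamics guarantee stationary equilibria if and only if all eigenvalues of modulus one are roots of unity. We illustrate the results with a vehicle on a line segment, where the guarantee holds precisely when its two speeds are commensurable.

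## 1. Introduction

Stochastic games are a standard model for agents that interact over time. Yan, Santos, Norman, Parker and Kwiatkowska [1] introduced NS-CSGs for systems in which agents decide symbolically but perceive a continuous, deterministic environment through neural networks. For zero-sum discounted rewards they proved that the value exists and is Borel measurable, and they gave value and policy iteration algorithms that synthesise stationary strategies.

Most multi-agent systems are not zero-sum, and [1] names equilibria as a direction for future work. Finite horizons are treated in [2]. Over an infinite horizon, one must first know whether there is a stationary equilibrium to synthesise. This is also a basic question for stochastic games with deterministic or finitely branching transitions in general. A counterexample [7] and a sufficient condition [9] are known, but they leave open which dynamics are responsible for failure.

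We answer this question. For every environment given by finitely many Borel maps, the following are equivalent (Theorem 2):

- every closed loop obtained from a memoryless controller is smooth;
- the environment is *layered*, meaning that it supports a transfinite form of backward induction;
- every discounted game over it, with any number of agents, has an exact stationary equilibrium;
- every turn-based two-agent NS-CSG over it has a stationary $\varepsilon$-equilibrium, for one fixed discount factor and one sufficiently small $\varepsilon>0$.

No continuity, invertibility or reference measure is assumed. Thus allowing a small error, or restricting to two agents who move in turn, does not enlarge the class of environments in which equilibria are guaranteed.

We then show that failure occurs in simple models that satisfy all the assumptions of [1]. It is enough for the environment to rotate the plane through an irrational fraction of a turn, regardless of the agents' actions, and for perception to be a linear classifier.

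As in [1], the games are fully observable and strategies are Borel measurable.

### 1.1. Executive summary

Section 4 concerns the environment alone. We show that an environment that is not layered contains a *tower*, a nested family of finite trees of merging trajectories that all follow one controller. The difficulty is that trajectories can revisit a state and leave it by different controls. We resolve this by rerouting them hierarchically (Lemma 5). We then label the tower with elements of the alternating group on five letters, so that a certain equation along trajectories has no Borel solution (Proposition 2).

Section 5 constructs equilibria over layered environments, one layer at a time.

Section 6 builds two agents whose approximate equilibria would solve the equation of Section 4. Their payoffs simulate a threshold network running backwards in time. The network rounds points to faces of a contractible simplicial complex on which the group acts without a fixed point. Contractibility lets the rounding extend continuously to all inputs, so the agents cannot evade it by randomising.

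Section 7 replaces the Borel labelling with a linear classifier and treats linear dynamics and the vehicle example.

### 1.2. Related work

Finite discounted games have stationary equilibria [3]. For uncountable state spaces, stationary $\varepsilon$-equilibria exist when transitions have densities [4], and exact equilibria exist under a further condition [5] but not in general [8]. Finite approximations for setwise continuous transitions are studied in [6]. Deterministic motion, such as a rotation, satisfies neither hypothesis.

Two results are closest to ours. Levy [7] constructed a deterministic game of perfect information with no stationary approximate equilibrium. That construction chooses its own dynamics, whereas ours must work over every environment that is not layered. Hellman and Levy [9] proved existence for purely atomic transitions when the equivalence relation generated by all transitions is smooth. Their condition ignores the direction of transitions and is not necessary (Example 2). Our Theorem 1 applies their method, a fixed-point theorem on countable pieces followed by measurable selection, within each layer. Their work on Bayesian games [10] also ties existence to smoothness.

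Several techniques are borrowed. The tower is a Cantor scheme of the kind used for the Glimm–Effros dichotomy [11], obtained by a derivative argument in the style of Miller [12]. The equation in Proposition 2 is a discrete Tsirelson equation [13]. Turn-based games were used to simulate circuits in [14, 15], and limiting the influence of undecided comparison gates goes back to [16]. Ochs and Oseledets [17] showed that topological fixed-point theorems fail for random dynamical systems. The group action is due to Floyd and Richardson [18]. To the best of our knowledge, the characterisation and the use of this action in games are new.

## 2. Background

### 2.1. Borel sets and functions

We write $\mathbb P(A)$ for the distributions on a finite set $A$ and $\|\cdot\|$ for the maximum norm. A set is *analytic* if it is a projection of a Borel set. We use the following facts about standard Borel spaces [19].

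- **(F1)** An injective Borel map has a Borel image and a Borel inverse [19, 15.2].
- **(F2)** Disjoint analytic sets are separated by a Borel set [19, 14.7].
- **(F3)** If $Z$ is Polish and $B\subseteq Y\times Z$ is Borel with nonempty compact sections $B_y$, then $B$ contains the graph of a Borel map $Y\to Z$ [19, 18.18].
- **(F4)** Finitely many Borel self-maps of a Borel set $X\subseteq\mathbb R^d$ are continuous in some finer Polish topology on $X$ with the same Borel sets (iterate [19, 13.11] and apply [19, 13.3]).
- **(F5)** A Borel map from a nonempty Polish space to a finite set is constant on a comeagre subset of some nonempty open set [19, 8.26].

### 2.2. Smooth maps

**Definition 1 (Smooth map).** For a Borel map $T:X\to X$, write $x\sim_T x'$ if $T^mx=T^nx'$ for some $m,n\ge0$. The map $T$ is *smooth* if the classes of $\sim_T$ are the level sets of a Borel map into a standard Borel space.

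The term is unrelated to differentiability. An irrational rotation of the circle is not smooth, since its classes are countable and its invariant Borel maps are constant almost everywhere.

**Lemma 1 (Discrete orbits).** *A homeomorphism of a Polish space is smooth if every point is isolated in its two-sided orbit.*

*Proof.* Send $x$ to the set of members of a countable base that meet its orbit. This map is Borel and constant on orbits. If $x$ and $x'$ have the same image, their orbits have the same closure. Since $x$ is isolated in this closure, it lies in the orbit of $x'$. $\square$

### 2.3. A group action without fixed points

Throughout, $G$ is the alternating group on five letters. It is simple of order 60, so it has no proper subgroup of index at most 4. Hence any element of order 3 and any element of order 5 together generate $G$. We fix two such elements $g_3$ and $g_5$.

Floyd and Richardson [18] proved that *$G$ acts simplicially, without a fixed point, on a finite contractible simplicial complex.* Fix such a complex $K$, with vertices $1,\dots,k$. Its realisation $|K|\subseteq[0,1]^k$ consists of the probability vectors whose support is a face of $K$, and $G$ acts on $\mathbb R^k$ by permuting coordinates.

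Let $\Omega$ be the finite set whose elements are the sets of one or two nonempty faces of $K$. No element of $\Omega$ is fixed by all of $G$. Otherwise the stabiliser of some face would have index at most 2. It would then equal $G$, and the barycentre of that face would be fixed.

## 3. Nonzero-sum neuro-symbolic concurrent stochastic games

**Definition 2 (Environment).** An *environment* $E=(X,(f_u)_{u\in U})$ consists of a nonempty Borel set $X\subseteq\mathbb R^d$, a nonempty finite set $U$ of *controls*, and Borel maps $f_u:X\to X$. A *controller* is a Borel map $\pi:X\to U$. Its *closed loop* is $T_\pi(x)=f_{\pi(x)}(x)$.

**Definition 3 (Game over an environment).** A *game over $E$* has a finite set $N$ of agents, a finite set $L$ of local states, the state space $S=L\times X$, a discount factor $\beta\in(0,1)$, and:

- finite action sets $A_i$, with nonempty available sets $A_i(s)\subseteq A_i$ that are Borel in $s$;
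- bounded Borel rewards $r_i(s,\alpha)$, where $\alpha$ is the joint action;
- distributions $q(\cdot\mid s,\alpha)\in\mathbb P(L\times U)$ that are Borel in $s$.

From $s=(l,x)$ under $\alpha$, the game draws $(l',u)$ from $q(\cdot\mid s,\alpha)$ and moves to $(l',f_u(x))$. It is *turn-based* if in each state at most one agent has more than one available action.

A two-agent *NS-CSG over $E$* is the following special case, which is the model of [1] with one reward function per agent. We have $L=\mathit{Loc}_1\times\mathit{Loc}_2$, and agent $i$ has a Borel perception function $\mathit{obs}_i:L\times X\to\mathit{Per}_i$ with finite range. Its available actions depend on its local state and percept. Its next local state is drawn independently of the other agent's, from a distribution that depends on these and on the joint action. The joint action determines the control. Rewards depend on $x$ only through the percepts.

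In [1], perception must also be constant on finitely many connected regions. We do not impose this in general, and return to it in Section 7.

**Definition 4 (Stationary equilibrium).** A *stationary strategy* of agent $i$ is a Borel map $\sigma_i:S\to\mathbb P(A_i)$ with $\sigma_i(s)$ supported on $A_i(s)$. For a profile $\sigma$, let $V_i^\sigma(s)=\mathbb E_s^\sigma\sum_{t\ge0}\beta^tr_i(s_t,\alpha_t)$. A stationary profile $\sigma$ is a *stationary $\varepsilon$-equilibrium* if
$$V_i^{\sigma_i',\sigma_{-i}}(s)\le V_i^\sigma(s)+\varepsilon \tag{1}$$
for every state $s$, agent $i$ and history-dependent strategy $\sigma_i'$. For $\varepsilon=0$ it is a *stationary equilibrium*.

**Example 1.** Consider a one-dimensional version of the vehicle in [1]. For speeds $a,b>0$, let $X=[0,a+b]$. The control *right* sends $x$ to $x+a$ and the control *left* sends $x$ to $x-b$. A move that would leave $X$ has no effect. The controller that chooses *right* exactly when $x<b$ acts on $[0,a+b)$ as addition of $a$ modulo $a+b$. This closed loop is not smooth when $a/b$ is irrational. $\blacksquare$

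## 4. Structure of environments

Fix an environment $E$ and an enumeration of the set $U^*$ of finite words. Let $f_w$ be the composition of the maps along a word $w$, and put $R(x)=\{f_w(x):w\in U^*\}$. This countable set contains $x$. Write $R(Y)=\bigcup_{y\in Y}R(y)$, and call $D\subseteq X$ *absorbing* if $R(D)=D$.

### 4.1. Layered environments

**Definition 5 (Layering).** Let $D$ be absorbing. A set $Y\subseteq X\setminus D$ is *independent over $D$* if $R(y)\cap R(y')\subseteq D$ for all distinct $y,y'\in Y$. The environment is *layered* if there are a countable ordinal $\nu$ and Borel sets $(Y_\xi)_{\xi<\nu}$ such that, with
$$D_\xi=\bigcup\nolimits_{\zeta<\xi}R(Y_\zeta),$$
each $Y_\xi$ is independent over $D_\xi$, and $D_\nu=X$.

**Example 2.** Let $X=\mathbb R\times\{0,1\}$ and $U=\{0,1,\sqrt2\}$, with $f_u(x,0)=(x+u,1)$ and $f_u(x,1)=(x,1)$. The sets $Y_0=\mathbb R\times\{1\}$ and $Y_1=\mathbb R\times\{0\}$ form a layering. The equivalence relation generated by all transitions has one class for each coset of the dense subgroup $\mathbb Z+\sqrt2\,\mathbb Z$. It therefore has no complete Borel invariant. $\blacksquare$

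**Lemma 2 (Borel layers).** *Let $D$ be Borel and absorbing, and let $Y$ be Borel and independent over $D$. Then $R(Y)\setminus D$ is Borel. Each $x$ in this set lies in $R(y)$ for exactly one $y=y(x)\in Y$. The map $y(x)$ and the first word $w(x)$ with $x=f_{w(x)}(y(x))$ are Borel in $x$.*

*Proof.* Uniqueness follows from independence. In particular, each $f_w$ is injective on $Y\setminus f_w^{-1}(D)$. Apply (F1) to these countably many restrictions. $\square$

By induction, all the sets $D_\xi$ in Definition 5 are Borel.

**Lemma 3 (Smooth closed loops).** *If $E$ is layered, then every closed loop $T$ is smooth.*

*Proof.* Given $x$, let $\xi$ be least such that its $\sim_T$-class meets $D_{\xi+1}$. Since $D_{\xi+1}$ is absorbing, $T^nx\in D_{\xi+1}\setminus D_\xi$ for all large $n$. By the uniqueness in Lemma 2, the point $y=y(T^nx)\in Y_\xi$ is the same for all large $n$, so it depends only on the class. Send $x$ to $f_w(y)$, where $w$ is the first word with $f_w(y)\sim_Tx$. This Borel map selects one point from each class. $\square$

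### 4.2. Towers

Using (F4), give $X$ a complete separable metric in which every $f_u$ is continuous, and fix a countable base. Write $x\preceq x'$ if $x'\in R(x)$. This is a Borel preorder. A *path* is a finite sequence of points in which each step applies some $f_u$.

**Definition 6 (Configuration).** A *configuration* is a finite set $C\subseteq X$ with a root $z\in C$ such that:

1. every point of $C$ has a path within $C$ to $z$;
2. $z$ has a path within $C$ to every point of the *core* $\{x\in C:z\preceq x\}$.

An *embedding* is an injection $\iota:C\to X$ that preserves and reflects $\preceq$ and each relation $f_u(x)=x'$. A *box* for $C$ is a family $O=(O_x)_{x\in C}$ of pairwise disjoint basic open sets with $x\in O_x$. An embedding *respects* $O$ if $\iota x\in O_x$ for all $x\in C$.

An embedding carries a configuration onto a configuration, and its core onto the core of the image.

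**Lemma 4 (Merging copies).** *If $E$ is not layered, there is an absorbing Borel set $D\ne X$ with the following property. For every configuration with root $z\notin D$ and every box for it, there are embeddings $\iota_0,\iota_1$ that respect the box, have disjoint images and satisfy $R(\iota_0z)\cap R(\iota_1z)\not\subseteq D$.*

*Proof.* We first show that an analytic set $Z$ that is independent over an absorbing Borel set $D$ lies in a Borel set independent over $D$. For analytic $Y$, let $\Gamma(Y)$ be the analytic set of all $x$ such that $R(x)\cap R(y)\not\subseteq D$ for some $y\in Y\setminus\{x\}$. By (F2), there is a Borel set $Y'\supseteq Z$ disjoint from $D\cup\Gamma(Z)$. By symmetry, $Z$ is disjoint from $\Gamma(Y')$, so there is a Borel set $Y''\supseteq Z$ disjoint from $\Gamma(Y')$. The set $Y'\cap Y''$ is as required.

For a configuration $C$ with root $z$ and box $O$, let
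$$Z(C,O)=\{\iota z:\iota\text{ is an embedding of }C\text{ that respects }O\}.$$
This set contains $z$. It is a projection of a Borel subset of $X^{|C|}$, defined by finitely many conditions from a countable list. The sets $Z(C,O)$ therefore form a countable family of analytic sets.

Construct sets $Y_\xi$ recursively, with $D_\xi$ as in Definition 5. If the family has a member $Z$ for which $Z\setminus D_\xi$ is nonempty and independent over $D_\xi$, let $Y_\xi$ be a Borel independent set containing $Z\setminus D_\xi$. Otherwise stop. Since $Z\subseteq D_{\xi+1}$, no member is used twice. The recursion thus stops at a countable ordinal $\nu$. Put $D=D_\nu$, which differs from $X$ because $E$ is not layered.

If $z\notin D$, then $Z(C,O)\setminus D$ is nonempty and hence not independent over $D$. This gives embeddings respecting $O$ with $\iota_0z\ne\iota_1z$ and $R(\iota_0z)\cap R(\iota_1z)\not\subseteq D$. Suppose that $\iota_0x=\iota_1x'$. The sets of the box are disjoint, so $x=x'$. Following a path within $C$ from $x$ to $z$ then gives $\iota_0z=\iota_1z$, a contradiction. $\square$

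A *routing of $C$ to $e\in C$* assigns to each $x\in C\setminus\{e\}$ a control $p(x)$ such that $x^+:=f_{p(x)}(x)$ lies in $C$ and iterating $x\mapsto x^+$ always reaches $e$. By taking shortest paths, a configuration can be routed to any point of its core.

**Lemma 5 (Extension of routings).** *Let $C$ be a configuration and let $e$ be in its core. Let $B_1,\dots,B_m\subseteq C$ be disjoint configurations, each supplied with a routing to each of its core points. Then some routing of $C$ to $e$ extends one of the supplied routings of every $B_j$.*

*Proof.* Add singleton configurations so that the blocks $B_j$ partition $C$. Given a union $P\ne C$ of blocks, call $x\in C\setminus P$ *final* if $x\preceq x'$ implies $x'\preceq x$ for all $x'\in C\setminus P$. Final points exist by finiteness. Taking $x'$ to be the root of the block of $x$ shows that a final point lies in the core of its block.

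We grow $P$ together with a routing of $P$ to $e$. For $P=\varnothing$ the point $e$ is final, so we can start with its block, routed to $e$. While $P\ne C$, take a final point $x$ and a path within $C$ from $x$ to $e$. Let $\bar x$ be the point just before this path first enters $P$. Since $x\preceq\bar x$, the point $\bar x$ is also final. Add its block with the supplied routing to $\bar x$, and give $\bar x$ the control that leads into $P$. $\square$

For $g\in G$ and $t\in G^{\mathbb N}$, write $(g,t)$ for the sequence $t$ prefixed by $g$.

**Proposition 1 (Tower).** *Suppose that $E$ is not layered. For $n\ge0$ there are finite sets $C_n$ with routings $p_n$ to points $e_n$, injections $\iota_{n,g}:C_n\to C_{n+1}$ for $g\in G$ with pairwise disjoint images, and continuous maps $x_{n,v}:G^{\mathbb N}\to X$ for $v\in C_n$, such that $C_0=\{e_0\}$ and:*

- **(T1)** *if $v\ne e_n$ and $\iota=\iota_{n,g}$, then $\iota v\ne e_{n+1}$, $(\iota v)^+=\iota(v^+)$ and $p_{n+1}(\iota v)=p_n(v)$;*
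- **(T2)** *$x_{n,v}(g,t)=x_{n+1,\iota_{n,g}v}(t)$;*
- **(T3)** *for each $n$, the images $X_{n,v}$ of the maps $x_{n,v}$ are pairwise disjoint;*
- **(T4)** *if $v\ne e_n$, then $f_{p_n(v)}(x_{n,v}(t))=x_{n,v^+}(t)$.*

*Proof.* *Doubling.* Take $D$ from Lemma 4. Let $C$ be a configuration with root $z\notin D$ and box $O$. Choose $\iota_0,\iota_1$ as in that lemma, and a point $z'\notin D$ reachable from both $\iota_0z$ and $\iota_1z$. Take the union of the two images and of paths from their roots to $z'$. For each point $x$ of this finite set with $z'\preceq x$, add a path from $z'$ to $x$.

The result is a configuration $C'$ with root $z'$, because every point added in the last step lies on a cycle through $z'$ within $C'$. Choose a box $O'$ for $C'$ such that the closure of $O'_{\iota_jx}$ lies in $O_x$ for all $x\in C$ and $j\in\{0,1\}$. The sets of $O'$ can be taken arbitrarily small.

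Start with one point outside $D$, repeat this operation, and compose the embeddings. Passing to a subsequence gives configurations $C_n$ with boxes $O^n$ whose sets have diameter at most $2^{-n}$, and at least $|G||C_n|$ embeddings $C_n\to C_{n+1}$ with pairwise disjoint images. For each such embedding $\iota$, the closure of $O^{n+1}_{\iota v}$ lies in $O^n_v$.

*Routing.* By induction on $n$, we choose a routing of $C_n$ to each of its core points. Transport the routings of $C_n$ to its embedded copies, and apply Lemma 5 to each core point $e$ of $C_{n+1}$. By the pigeonhole principle, the resulting routing to $e$ uses the routing to one and the same core point $\chi_n(e)$ of $C_n$ on at least $|G|$ copies. The cores are finite and nonempty, so König's lemma gives core points $e_n$ with $\chi_n(e_{n+1})=e_n$ for all $n$. Let $p_n$ be the routing to $e_n$, and index $|G|$ of the corresponding embeddings by $G$. This gives (T1).

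*Limits.* For $v\in C_n$ and $t\in G^{\mathbb N}$, put $v_n=v$ and $v_{m+1}=\iota_{m,t_{m-n}}v_m$. The sets $O^m_{v_m}$ are nested as above and their diameters tend to zero. Hence $v_m$ converges, uniformly in $t$, to a point $x_{n,v}(t)\in O^n_v$. This gives continuity, (T2) and (T3). By (T1), $f_{p_n(v)}$ maps each term of the sequence started at $v$ to the corresponding term of the sequence started at $v^+$. Its continuity gives (T4). $\square$

### 4.3. An equation with no Borel solution

**Definition 7 (Section).** Let $T:X\to X$ and $c:X\to G$ be Borel. A *section* of $(T,c)$ is a Borel map $\omega:X\to\Omega$ such that
$$\omega(x)=c(x)\,\omega(Tx)\qquad\text{for all }x. \tag{2}$$

**Proposition 2 (Obstruction).** *If $E$ is not layered, there are a controller $\pi$ and a Borel map $c:X\to G$ such that $(T_\pi,c)$ has no section and $T_\pi$ is not smooth.*

*Proof.* Take the tower of Proposition 1. Define $h_n:C_n\to G$ by $h_0(e_0)=1$ and $h_{n+1}(\iota_{n,g}v)=h_n(v)g$, with value $1$ at the remaining points. For $v\ne e_n$ and $x\in X_{n,v}$, put
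$$\pi(x)=p_n(v),\qquad c(x)=h_n(v)\,h_n(v^+)^{-1}.$$
By (T3), there is no conflict within a level. By (T2), such an $x$ lies in some $X_{n+1,\iota_{n,g}v}$, and by (T1) it receives the same values there. Extend $\pi$ and $c$ by constants to the rest of $X$. Both are Borel, since the sets $X_{n,v}$ are compact.

Write $T=T_\pi$. Give $G^{\mathbb N}$ the uniform product measure, and write $t^{(n)}=(t_n,t_{n+1},\dots)$.

*There is no section.* Suppose that $\omega$ is one. By (2) and (T4), the element
$$\omega_n(t):=h_n(v)^{-1}\omega(x_{n,v}(t))$$
is unchanged when $v$ is replaced by $v^+$, so it does not depend on $v\in C_n$. By (T2), $\omega_n(g,t)=g\,\omega_{n+1}(t)$. Therefore
$$\omega_0(t)=t_0t_1\cdots t_n\,\omega_{n+1}(t^{(n+1)}).$$
Conditionally on all coordinates other than $t_n$, the right-hand side is uniformly distributed on a $G$-orbit in $\Omega$. Every such orbit has at least two elements. Hence $\Pr(\omega_0=o\mid t_0,\dots,t_{n-1})\le\frac12$ for all $n$ and all $o\in\Omega$. By Lévy's zero–one law, each of the finitely many events $\{\omega_0=o\}$ is null, which is impossible.

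*The closed loop is not smooth.* Let $y(t)=x_{0,e_0}(t)$ and $P_n(t)=\{x_{n,v}(t^{(n)}):v\in C_n\}$. By (T2) and (T4), these sets increase with $n$ and lie in the class of $y(t)$. That class is thus unaffected by changing finitely many coordinates of $t$. If $T$ were smooth, Kolmogorov's zero–one law would place almost all the points $y(t)$ in one class.

For each $n$, at most one $g$ satisfies $\iota_{n,g}e_n=e_{n+1}$. So almost every $t$ has $\iota_{n,t_n}e_n\ne e_{n+1}$ for infinitely many $n$. For those $n$ we have $T(P_n(t))\subseteq P_{n+1}(t)$, and hence $\bigcup_nP_n(t)$ contains the forward orbit of $y(t)$.

If two such sequences satisfy $y(t)\sim_Ty(t')$, then $P_n(t)$ meets $P_n(t')$ for all large $n$. By (T2), (T3) and the disjointness of the images of the $\iota_{n,g}$, this forces $t_n=t_n'$ for all large $n$. A single class therefore accounts for only countably many such sequences, a contradiction. $\square$

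## 5. Equilibria over layered environments

**Theorem 1 (Existence).** *Every game over a layered environment has a stationary equilibrium.*

*Proof.* Let $M=\sup_{i,s,\alpha}|r_i(s,\alpha)|/(1-\beta)$ and $H=\prod_i\mathbb P(A_i)\times[-M,M]^N$. For $s=(l,x)$, put
$$Q_i(s,\alpha,V)=r_i(s,\alpha)+\beta\sum\nolimits_{l',u}q(l',u\mid s,\alpha)\,V_i(l',f_u(x)),$$
extended multilinearly to mixed actions. A *solution* on an absorbing set $D$ is a map $(\sigma,V):L\times D\to H$ such that, for all $s\in L\times D$ and $i\in N$, the distribution $\sigma_i(s)$ is supported on $A_i(s)$ and
$$V_i(s)=Q_i(s,\sigma(s),V)\ge Q_i(s,(a_i,\sigma_{-i}(s)),V)\quad\text{for all }a_i\in A_i(s). \tag{3}$$
A Borel solution on $X$ gives a stationary equilibrium. Indeed, iterating the equality gives $V=V^\sigma$, and iterating the inequality bounds the payoff of any deviation by $V_i$.

We construct Borel solutions on the sets $D_\xi$, each extending the earlier ones. At limit ordinals we take the union. It remains to extend a Borel solution from $D=D_\xi$ to $D\cup R(Y)$, where $Y=Y_\xi$.

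Fix $y\in Y$. The maps $(\sigma,V):L\times(R(y)\setminus D)\to H$ that satisfy the support condition form a nonempty compact convex set in the product topology. Complete each with the given values on $D$. Assign to it all $(\sigma',V')$ such that $V_i'(s)=Q_i(s,\sigma(s),V)$ and $\sigma_i'(s)$ maximises $Q_i(s,(\cdot,\sigma_{-i}(s)),V)$ over $\mathbb P(A_i(s))$. This correspondence has nonempty convex values. Its graph is closed, since each condition involves a continuous function of finitely many coordinates. The Kakutani–Fan–Glicksberg theorem [20] gives a fixed point, and hence a solution on $R(y)$ that agrees with the given one on $R(y)\cap D$.

Encode each such solution by the array of its values at the states $(l,f_w(y))$, and let $B_y\subseteq H^{L\times U^*}$ be the set of these arrays. Membership in $B_y$ amounts to countably many conditions:

- entries that refer to the same state are equal;
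- entries that refer to $L\times D$ take the given values;
- the support condition and (3) hold at each $(l,f_w(y))$.

Each condition is Borel jointly in $y$ and the array, and closed in the array. By (F3), we can select an array from $B_y$ as a Borel function of $y$. For $x\in R(Y)\setminus D$, assign to $(l,x)$ the entry $(l,w(x))$ of the array selected at $y(x)$. By Lemma 2, this extension is Borel and agrees with the selected solution on each $R(y)$. It is therefore a solution. $\square$

## 6. A universal NS-CSG

We now construct two agents whose approximate equilibria yield sections.

### 6.1. Rounding by a threshold network

**Lemma 6 (Rounding).** *There are $\eta\in(0,1]$ and a continuous map $F:\mathbb R^k\to|K|$, of period 2 in each coordinate, such that $\operatorname{supp}F(z)\subseteq\operatorname{supp}z'$ whenever $z'\in|K|$ and $\|z-z'\|\le\eta$.*

*Proof.* A compact contractible polyhedron is an absolute retract, so there is a continuous retraction $\rho:[0,1]^k\to|K|$. Let $\psi:\mathbb R^k\to[0,1]^k$ replace each coordinate by its distance to $2\mathbb Z$. This map is 1-Lipschitz and fixes $[0,1]^k$ pointwise. For $z\in|K|$, put
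$$\varphi(z)_i=\frac{\max\{z_i-\frac1{2k},0\}}{\sum_j\max\{z_j-\frac1{2k},0\}}.$$
The denominator is positive because some $z_j\ge1/k$. The support does not grow, so $\varphi(z)\in|K|$.

Let $F=\varphi\circ\rho\circ\psi$. By uniform continuity, choose $\eta$ so that $\rho$ sends points at distance at most $\eta$ to points at distance at most $1/(2k)$. For $z,z'$ as in the statement, $\|\rho(\psi(z))-z'\|\le1/(2k)$. Hence $z_i'=0$ implies $F(z)_i=0$. $\square$

An almost indifferent agent may randomise arbitrarily, so the network must tolerate undecided gates. Given affine functions $\lambda_1,\dots,\lambda_J:\mathbb R^k\to\mathbb R$, call $y\in[0,1]^J$ *consistent with $z$* if $y_j=1$ whenever $\lambda_j(z)\ge1$, and $y_j=0$ whenever $\lambda_j(z)\le-1$.

**Lemma 7 (Threshold network).** *There are affine functions $\lambda_1,\dots,\lambda_J$, an affine map $\Lambda:\mathbb R^J\to\mathbb R^k$ and $B>0$ such that, whenever $y$ is consistent with $z\in\mathbb R^k$:*

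1. *$\|\Lambda(y)\|\le B$;*
2. *if $\|z\|\le B+1$, then $\|\Lambda(y)-F(z)\|\le\eta/2$.*

*Proof.* Since $F$ is periodic, the Stone–Weierstrass theorem gives a finite sum $\sum_mb_m\cos\theta_m(z)$ within $\eta/4$ of $F$ on all of $\mathbb R^k$, with $b_m\in\mathbb R^k$ and $\theta_m$ affine. Put $B=1+\sum_m\|b_m\|$ and $h=\eta/(4B)$. Choose a grid $s_n=s_0+nh$, for $0\le n\le I$, such that $[s_0,s_I]$ contains every $\theta_m(z)$ with $\|z\|\le B+1$. Index the gates by pairs $(m,n)$ with $1\le n\le I$, and set
$$\lambda_{m,n}(z)=\tfrac2h(\theta_m(z)-s_{n-1})-1,$$
$$\Lambda(y)=\sum_mb_m\Big[\cos s_0+\sum_{n=1}^I(\cos s_n-\cos s_{n-1})\,y_{m,n}\Big].$$
Let $y$ be consistent with $z$. If $\theta_m(z)\in[s_{n-1},s_n]$, then $y_{m,n'}=1$ for $n'<n$ and $y_{m,n'}=0$ for $n'>n$. The $m$th bracket then lies between $\cos s_{n-1}$ and $\cos s_n$, so it is within $h$ of $\cos\theta_m(z)$. If $\theta_m(z)\notin[s_0,s_I]$, the bracket equals $\cos s_0$ or $\cos s_I$. Both claims follow. $\square$

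### 6.2. The agents

Choose $\kappa\in(0,1]$ such that $\|y-y'\|\le\kappa$ implies $\|\Lambda(y)-\Lambda(y')\|\le\eta/2$. For $g\in G$ and $1\le j\le J$, define weights by
$$\lambda_j(g\Lambda(y))=W^g_{j,0}+\sum\nolimits_{j'=1}^JW^g_{j,j'}\,y_{j'}.$$
Choose $\gamma>0$ with $\gamma\sum_{j'=0}^J|W^g_{j,j'}|\le\kappa/4$ for all $g$ and $j$. For a discount factor $\beta$, put
$$\varepsilon_\beta=\beta\gamma\kappa/2.$$
None of these constants depends on the environment.

**Definition 8 (Universal NS-CSG).** For a controller $\pi$ and a Borel map $c:X\to G$, the NS-CSG $\mathsf C(\pi,c)$ is as follows.

- Agent 1 has the local states $(i,j)\in\{1,2\}\times\{1,\dots,J\}$ and *stop*. Agent 2 has one local state.
- Agent 1 perceives $(u,g)=(\pi(x),c(x))$. Agent 2 perceives the local state of agent 1.
- Each action of agent 1 names a control, which the environment applies. Only actions naming the perceived control $u$ are available.
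- In local state $(i,j)$, agent $i$ chooses a bit, and agent $3-i$ has no choice.
- After bit 1, agent $i$ receives $\beta\gamma W^g_{j,0}$ and agent $3-i$ receives 1. For $1\le j'\le J$, the next local state is $(3-i,j')$ with probability $\gamma\max\{W^g_{j,j'},0\}$.
- After bit 0, both agents receive 0. For $1\le j'\le J$, the next local state is $(3-i,j')$ with probability $\gamma\max\{-W^g_{j,j'},0\}$.
- The remaining probability goes to *stop*, which is absorbing and has no choices or rewards.

This game is turn-based, its rewards lie in $[-1,1]$, and its environment always moves by $T_\pi$.

**Proposition 3 (Equilibria yield sections).** *Let $T=T_\pi$, and let $X'\subseteq X$ be Borel with $T(X')\subseteq X'$. Suppose that a stationary profile $\sigma$ of $\mathsf C(\pi,c)$ satisfies (1) with $\varepsilon=\varepsilon_\beta$ on $L\times X'$. Then the restriction of $(T,c)$ to $X'$ has a section.*

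*Proof.* For $x\in X'$, record the payoffs of the agent who does not move:
$$y_j(x,i)=V^\sigma_{3-i}((i,j),x),\qquad z(x,i)=\Lambda(y(x,i)).$$
Let $p$ be the probability of bit 1 in state $((i,j),x)$. Each step avoids *stop* with probability at most $\kappa/4\le1/4$, so all payoffs lie in $[-2,2]$. The expected immediate reward of agent $3-i$ is $p$. Therefore
$$|y_j(x,i)-p|\le\kappa/2. \tag{4}$$

Put $g=c(x)$. If $\sigma$ is followed from the next step onwards, the payoff of agent $i$ from bit 1 minus its payoff from bit 0 is exactly
$$\beta\gamma\Big(W^g_{j,0}+\sum\nolimits_{j'=1}^JW^g_{j,j'}\,y_{j'}(Tx,3-i)\Big)=\beta\gamma\,\lambda_j\big(g\,z(Tx,3-i)\big).$$
If this value of $\lambda_j$ is at least 1, deviating once to bit 1 gains at least $(1-p)\beta\gamma$. By (1), $1-p\le\kappa/2$. Similarly, if the value is at most $-1$, then $p\le\kappa/2$. With (4), this shows that $y(x,i)$ is within $\kappa$ of a vector consistent with $c(x)z(Tx,3-i)$.

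By Lemma 7(1) and the choice of $\kappa$, we have $\|z(x,i)\|\le B+1$ for all $x\in X'$ and both $i$. Since $G$ preserves the norm, Lemma 7(2) now gives
$$\|z(x,i)-\hat z(x,i)\|\le\eta,\qquad\text{where }\hat z(x,i):=F\big(c(x)z(Tx,3-i)\big)\in|K|.$$
In particular, $c(x)z(Tx,3-i)$ is within $\eta$ of $c(x)\hat z(Tx,3-i)\in|K|$. By Lemma 6, the faces $\Sigma(x,i)=\operatorname{supp}\hat z(x,i)$ satisfy
$$\Sigma(x,i)\subseteq c(x)\,\Sigma(Tx,3-i).$$
Let $i_0=i$ and $i_{n+1}=3-i_n$. The faces $c(x)c(Tx)\cdots c(T^{n-1}x)\,\Sigma(T^nx,i_n)$ increase with $n$, so they stabilise at a face $\Sigma^*(x,i)$. This face is Borel in $x$ and satisfies $\Sigma^*(x,i)=c(x)\Sigma^*(Tx,3-i)$. Hence $\omega(x)=\{\Sigma^*(x,1),\Sigma^*(x,2)\}$ is a section. $\square$

### 6.3. The dichotomy

**Theorem 2 (Dichotomy).** *Fix $\beta\in(0,1)$. For every environment $E$, the following are equivalent:*

1. *every closed loop of $E$ is smooth;*
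2. *$E$ is layered;*
3. *every game over $E$, with any number of agents and any discount factor, has a stationary equilibrium;*
4. *every turn-based two-agent NS-CSG over $E$, with discount factor $\beta$ and rewards in $[-1,1]$, has a stationary $\varepsilon_\beta$-equilibrium.*

*If these statements fail, then statement 4 fails for a game of the form $\mathsf C(\pi,c)$.*

*Proof.* Statement 2 implies statement 1 by Lemma 3, and statement 3 by Theorem 1. Statement 3 implies statement 4. If statement 2 fails, take $\pi$ and $c$ from Proposition 2. Then $T_\pi$ is not smooth, so statement 1 fails. By Proposition 3, $\mathsf C(\pi,c)$ has no stationary $\varepsilon_\beta$-equilibrium, so statement 4 fails. $\square$

**Remark 1.** In a turn-based game, a distribution over joint actions is just a mixed action of the agent who moves. Stationary correlated profiles therefore do not avoid the obstruction.

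## 7. Linear perception

The perception function in Proposition 2 has finite range, but its regions may be complicated. For injective closed loops, the labelling $c$ can be made very simple.

### 7.1. Three classes suffice

For a linear functional $\ell$ on $\mathbb R^d$ and thresholds $\tau=(\tau_1,\tau_2)$ with $\tau_1<\tau_2$, let
$$c_{\ell,\tau}(x)=\begin{cases}g_3&\text{if }\ell(x)<\tau_1,\\1&\text{if }\tau_1\le\ell(x)\le\tau_2,\\g_5&\text{if }\ell(x)>\tau_2.\end{cases}$$
This is a linear classifier with scores $\tau_1-\ell(x)$, $0$ and $\ell(x)-\tau_2$, and with ties resolved in favour of the middle class.

**Theorem 3 (Linear classifiers).** *If a closed loop $T_\pi$ is injective and not smooth, then $\mathsf C(\pi,c_{\ell,\tau})$ has no stationary $\varepsilon_\beta$-equilibrium for some $\ell$ and $\tau$. In particular, if $E$ consists of one injective map, Theorem 2 remains true when statement 4 is restricted to games that perceive the environment through one three-class linear classifier.*

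*Proof.* Write $T=T_\pi$. By Proposition 3, it suffices to find $\ell$ and $\tau$ for which $(T,c_{\ell,\tau})$ has no section.

*A recurrent subsystem.* The set $X_\infty=\bigcap_nT^n(X)$ is Borel by (F1). It is a union of classes, and $T$ is a bijection on it. Every other class contains exactly one point outside $T(X)$, which is a Borel function of any member of the class. Hence $T$ is not smooth on $X_\infty$. By (F4), refine the topology of $X_\infty$ so that $T$ is a homeomorphism. By Lemma 1, some point $x_0$ is not isolated in its orbit. Let $X_*$ be the closure of this orbit.

We have $T^{n_j}x_0\to x_0$ along a sequence with $n_j\to+\infty$ or $n_j\to-\infty$. So the orbit visits every nonempty open subset of $X_*$ at infinitely many distinct points, at times unbounded in that direction. In either case, for nonempty open sets $O,O'\subseteq X_*$, there are arbitrarily large $n$ with $T^n(O')\cap O\ne\varnothing$.

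Choose $\ell$ to be injective on the countable orbit of $x_0$. It is continuous on $X_*$, and its level sets are nowhere dense there. Let $\Gamma\subseteq\mathbb R$ be the closure of $\ell(X_*)$. All but countably many points of $\Gamma$ are limit points of $\Gamma$ from both sides. The Baire category theorem gives $x_*\in X_*$ such that:

- (a) its forward orbit visits every nonempty open subset of $X_*$ infinitely often;
- (b) the values $\ell(T^nx_*)$, for $n\ge0$, are distinct;
- (c) each of these values is a limit point of $\Gamma$ from both sides.

Each property is a countable intersection of open dense conditions. For (b), density follows because the orbit of $x_0$ satisfies the conditions.

*Choosing thresholds.* Let $\Theta=\{\tau\in\Gamma^2:\tau_1<\tau_2\}$, a nonempty Polish space. Fix a nonempty basic open set $O\subseteq X_*$ and $o\in\Omega$. Let $\Theta(O,o)$ consist of those $\tau$ for which there are $x\in O$ and $n\ge1$ such that $T^nx\in O$, no value $\ell(T^mx)$ with $0\le m<n$ equals $\tau_1$ or $\tau_2$, and
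$$c_{\ell,\tau}(x)\,c_{\ell,\tau}(Tx)\cdots c_{\ell,\tau}(T^{n-1}x)\,o\ne o. \tag{5}$$
This set is open. We show that it is dense.

Take disjoint open intervals $I_1<I_2$ that meet $\Gamma$. By (a), the orbit of $x_*$ has a segment $x,\dots,T^nx$ that starts and ends in $O$ and has an intermediate $\ell$-value $v_i$ in each $I_i$. By (b) and (c), there are $\tau_i^-<v_i<\tau_i^+$ in $\Gamma\cap I_i$ such that $[\tau_i^-,\tau_i^+]$ contains no other $\ell$-value of the segment.

Let $h$ be the group product in (5) for the thresholds $(\tau_1^-,\tau_2^+)$. Replacing $\tau_1^-$ by $\tau_1^+$ changes exactly one factor, from $1$ to $g_3$. The product becomes $g_3'h$, with $g_3'$ conjugate to $g_3$. Replacing $\tau_2^+$ by $\tau_2^-$ instead gives $g_5'h$, with $g_5'$ conjugate to $g_5$. If all three products fixed $o$, then $g_3'$ and $g_5'$ would fix $o$. They generate $G$, so this is impossible. One of the three threshold pairs therefore lies in $\Theta(O,o)$, which proves density.

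By the Baire category theorem, some $\tau$ lies in all the sets $\Theta(O,o)$.

*There is no section.* Suppose that $\omega$ is a section of $(T,c_{\ell,\tau})$. By (F5), it equals some $o$ on a comeagre subset of a nonempty basic open set $O\subseteq X_*$. Take $x$ and $n$ witnessing $\tau\in\Theta(O,o)$. On a small neighbourhood $O'\subseteq O$ of $x$, the product in (5) is constant and $T^n(O')\subseteq O$. Since $T$ is a homeomorphism, some $x'\in O'$ has $\omega(x')=\omega(T^nx')=o$. Applying (2) $n$ times contradicts (5). $\square$

**Corollary 1 (Linear dynamics).** *Let $E$ consist of one invertible linear map $T$ of $\mathbb R^d$. If every eigenvalue of modulus one is a root of unity, then every game over $E$ has a stationary equilibrium. Otherwise, some turn-based two-agent NS-CSG over $E$ with a three-class linear classifier has no stationary $\varepsilon_\beta$-equilibrium.*

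*Proof.* Suppose that $T^{n_j}x\to x$ with $n_j\to+\infty$ or $n_j\to-\infty$. Decompose $x$ along the complex generalised eigenspaces. The norm of the iterates of a nonzero component tends to $0$ or $\infty$, unless the component is an eigenvector whose eigenvalue has modulus one. If all such eigenvalues are roots of unity, $x$ is therefore periodic. Every point is then isolated in its orbit, and Lemma 1 and Theorem 2 apply.

Otherwise, $T$ is conjugate to an irrational rotation on some invariant ellipse. It is not smooth, and Theorem 3 applies. $\square$

**Remark 2.** Stationarity is essential in these examples. For a Borel bijection $T$, the clocked environment $(x,n)\mapsto(Tx,n+1)$ on $X\times\mathbb N$ is layered by the single set $X\times\{0\}$. By Theorem 1, there are equilibria that depend only on the state and the time.

### 7.2. The vehicle example

For the vehicle, the perception can be given explicitly, and non-existence persists even if a null set of states is ignored.

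**Theorem 4 (Commensurable speeds).** *Consider the environment of Example 1.*

1. *If $a/b$ is rational, every game over it has a stationary equilibrium. For an NS-CSG whose perception functions are constant on the members of a finite partition into intervals, the equilibrium can also be taken to be piecewise constant on finitely many intervals.*
2. *Suppose that $a/b$ is irrational. Let $(\pi(x),c(x))$ equal $(\mathit{right},g_3)$ for $x<b$ and $(\mathit{left},g_5)$ otherwise. Then no stationary profile of $\mathsf C(\pi,c)$ satisfies (1), with $\varepsilon=\varepsilon_\beta$, for all local states and Lebesgue-almost all $x$.*

*Proof.* For statement 1, choose $s>0$ with $a,b\in s\mathbb Z$. Both moves preserve the position modulo $s$, so the classes of any closed loop are finite. Selecting the least point of each class shows smoothness, and Theorem 2 applies.

For interval perception, mark the finitely many points of $X$ that are congruent modulo $s$ to $0$ or to an endpoint of an interval. The marked points and the open intervals between them form a finite partition. Percepts are constant on its cells, and each control maps cells onto cells. The quotient is a finite discounted game, which has a stationary equilibrium [3]. This equilibrium and its payoffs lift to a solution of (3).

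For statement 2, suppose that such a profile exists. The map $T=T_\pi$ preserves Lebesgue measure on $[0,a+b)$, so the inequalities hold on a conull Borel set $X'\subseteq[0,a+b)$ with $T(X')\subseteq X'$. Proposition 3 gives a section $\omega$ on $X'$. The function $(x,h)\mapsto h\,\omega(x)$ on $X'\times G$ is then invariant under
$$\widehat T(x,h)=(Tx,\,h\,c(x)).$$

We show that $\widehat T$ is ergodic. Take a unit square for each $h\in G$. Glue its right side to the left side of square $hg_3$, and its top to the bottom of square $hg_5$. The surface is connected because $g_3$ and $g_5$ generate $G$. Identify $(x,h)$ with the point $(1-\frac{x}{a+b},\frac{x}{a+b})$ on the antidiagonal of square $h$. Outside a null set, $\widehat T$ is then the first-return map to the antidiagonals of the straight-line flow in direction $(b,a)$. On a connected square-tiled surface, the flow in every direction of irrational slope is uniquely ergodic [21, 22]. Hence $\widehat T$ is ergodic for the product of Lebesgue measure and counting measure.

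It follows that $h\,\omega(x)$ is constant almost everywhere. For almost every $x$, the element $\omega(x)\in\Omega$ is therefore fixed by all of $G$, a contradiction. $\square$

The counterexamples in Corollary 1 and Theorem 4 satisfy Assumption 1 of [1]. Their percepts and rewards are constant on finitely many convex regions, and their environment maps are invertible linear maps or piecewise translations of an interval.

## 8. Conclusions

We have characterised the environments over which discounted games always have stationary equilibria: they are those in which no memoryless controller produces a non-smooth closed loop. Over every other environment, a fixed pair of turn-based agents with suitable perception has no stationary $\varepsilon_\beta$-equilibrium. This already happens with linear dynamics and linear classifiers. Consequently, no extension of the algorithms of [1] can return arbitrarily accurate stationary equilibria for all nonzero-sum NS-CSGs. A general synthesis method must restrict the model, give the agents a clock or additional memory, or weaken the equilibrium requirement.

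The results have two limitations. The equilibria of Theorem 1 are Borel, and we give no finite representation of them in general. Also, for general environments, the counterexample of Theorem 2 uses Borel perception that need not be polyhedral. Theorem 3 removes this limitation for a single injective map. It remains open which controlled piecewise affine environments guarantee equilibria when perception is restricted to ReLU networks.
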